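# Sharp Rates for Discrete Approximations to the Optimal Density in Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the error of spline approximations to the density on $[0,1]$ that minimizes $\int (f^{(m)})^2$ under $n\ge m-1$ moment conditions. The conditions may be penalized or, when feasible, imposed exactly. For every $m$, nonnegative natural splines on any mesh of size $h$ converge with order $h^m$, uniformly for the derivatives of order less than $m$ and in $L_1$ for the $m$-th derivative. The $L_1$ order is optimal, and nothing is assumed about the zero set of the density. On uniform meshes we also find the exact order of uniform convergence of the difference schemes of Hong (1994).

## 1. Introduction

A finite list of moments usually leaves a density undetermined, and one way to select a density is to ask for the least rough one. Let $W=W_m^2[0,1]$ and

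$$a(y,z)=\int_0^1y^{(m)}z^{(m)}\,dt,\qquad J(z)=a(z,z),\qquad L_iz=\int_0^1t^iz(t)\,dt .$$

With $c_0=1$, the optimal density $f^*$ solves

$$\begin{aligned}&\text{Minimize}\quad J(f)\quad\text{on}\quad W\\ &\text{subject to:}\quad L_if=c_i\ \ (0\le i\le n),\qquad f\ge0 .\end{aligned}$$

Hong (1992) studied the existence, uniqueness and form of $f^*$. Hong (1994) replaced the moment conditions by a penalty with parameter $\alpha$, and the derivative by a divided difference. The main theorem of that paper says that, for $m=1$ and fixed $\alpha>0$, the piecewise constant minimizers converge uniformly. It gives no rate. A piecewise linear scheme for $m=2$ is computed there without a convergence proof.

The closest quantitative results known to us concern related problems. Grammont, Bachoc and López-Lopera (2024) treat piecewise linear approximation of constrained smoothing with a $\beta$-Hölder kernel, $\beta\le1$. Their bound has order $h^{\beta/4}$, apart from a feasibility term. For second order obstacle problems, the pointwise estimates of Baiocchi and Nitsche rest on a maximum principle (cf. Nochetto, Otárola and Salgado (2014)). For fourth order obstacle problems in the plane, Brenner et al. (2012) obtain energy and sup-norm estimates of order at most one.

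Two obstacles arise in the present problem. Moment conditions and derivatives of order $m\ge2$ both rule out the usual maximum principle. Energy arguments in the manner of Falk (1974) are limited by the approximation order in $W$, which on uniform meshes is only $m-\frac12$ when $f^{(2m-1)}$ has a jump.

We prove instead a Lipschitz stability estimate in norms weaker than that of $W$. For $n\ge m-1$ it gives order $h^m$ with one unknown per mesh point, whatever the zero set of the density (Theorem 2.1). It also enters our analysis of Hong's schemes (Theorem 2.2). The piecewise constant scheme has order one. For $m\ge2$, the piecewise linear scheme has order two unless the multiplier of the constraint $f\ge0$ has an atom at an interior point $\tau\ne\frac12$ with $f''(\tau)>0$. In that case it has order exactly one.

## 2. Discrete approximation

We assume throughout that $n\ge m-1$, which is no restriction when $m=1$. Then

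$$\|z\|_W^2=J(z)+\sum_{i=0}^n(L_iz)^2$$

defines a norm equivalent to the usual Sobolev norm. The penalized problem is as follows.

Problem $(P_\alpha)$:

$$\begin{aligned}&\text{Minimize}\quad J(f)+\alpha^{-1}\sum_{i=1}^n(c_i-L_if)^2\quad\text{on}\quad W\\ &\text{subject to:}\quad L_0f=1,\qquad f\ge0 .\end{aligned}$$

For $\alpha=0$ the penalty stands for the exact conditions $L_if=c_i$. The solution is written $f_\alpha$, so that $f_0=f^*$.

We let $\alpha$ range over a compact set $\mathcal A\subset[0,\infty)$. If $0\in\mathcal A$, we assume that some density in $W$ has the moments $c_1,\dots,c_n$. Otherwise the $c_i$ are arbitrary. Unless $\alpha$ is said to be fixed, the constants $C,\gamma>0$ and the meaning of "small $h$" depend only on $m$, $n$, the $c_i$ and $\mathcal A$.

We write $\mathcal P_n$ for the polynomials of degree at most $n$. For $q=\sum q_it^i$, the Euclidean norm of the coefficients is $|q|$. We also put

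$$\|z\|_{m,1}=\sum_{i<m}\|z^{(i)}\|_\infty+\|z^{(m)}\|_{L_1}.$$

### 2.1 Approximation theorems

For a finite set $A\subset[0,1]$ with at least $m$ points, let $\Pi_Az$ be the natural spline of degree $2m-1$ that interpolates $z$ on $A$. It minimizes $J$ among the interpolants, and it is $a$-orthogonal to every function in $W$ that vanishes on $A$. For standard facts on splines we refer to de Boor (1978).

Let $0=t_0<\dots<t_k=1$ be a mesh with largest gap $h$. On a uniform mesh put $Dp_j=(p_{j+1}-p_j)/h$. A scheme consists of a set of nodes, a map $T$ from vectors $p$ of nodal values to functions, and a quadratic form $a_h$.

| Scheme | Mesh and order | Nodes | $Tp$ | $a_h(p,p)$ |
|---|---|---|---|---|
| (N) | any mesh, $m\ge1$ | $t_0,\dots,t_k$ | natural spline interpolant | $J(Tp)$ |
| (L) | uniform, $m\ge2$ | $t_0,\dots,t_k$ | linear interpolant | $h\sum_{j=0}^{k-m}(D^mp_j)^2$ |
| (C) | uniform, $m=1$ | cell midpoints | constant on each cell | $h\sum_{j=0}^{k-2}(Dp_j)^2$ |

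Scheme (C) is that of Hong's theorem, and (L) with $m=2$ is that of Hong's computations. For $m=1$, scheme (L) would coincide with (N). When $T$, $D$ or $a_h$ is applied to a function, its vector of nodal values is meant.

Problem $(FP_\alpha)$:

$$\begin{aligned}&\text{Minimize}\quad a_h(p,p)+\alpha^{-1}\sum_{i=1}^n(c_i-L_iTp)^2\\ &\text{subject to:}\quad L_0Tp=1,\qquad Tp\ge0\ \text{ on }[0,1].\end{aligned}$$

For small $h$ this problem has a unique solution $p$ (Lemma 2.1). We put $s_{\alpha,h}=Tp$.

**Theorem 2.1** For scheme (N), all $\alpha\in\mathcal A$ and all meshes with small $h$,

$$\|s_{\alpha,h}-f_\alpha\|_{m,1}\le Ch^m,\qquad \|s_{\alpha,h}-f_\alpha\|_\infty\le Ch^{\max(m,2)} .$$

If $0\in\mathcal A$, the same bounds hold for $s_{\alpha,h}-f^*$ after $C\alpha$ is added to their right sides.

The first bound is optimal: if $\alpha$ is fixed and $J(f_\alpha)>0$, then $\|s_{\alpha,h}^{(m)}-f_\alpha^{(m)}\|_{L_1}\ge\gamma h^m$ on fine uniform meshes.

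To state the second theorem, let $\mu$ be the multiplier measure of the constraint $f_\alpha\ge0$, defined in Lemma 2.1. For $m\ge2$ put

$$\mathcal T=\{\tau\in(0,1)\cap\operatorname{supp}\mu:\ f_\alpha''(\tau)>0\},\qquad \kappa=\sup_{\tau\in\mathcal T}f_\alpha''(\tau),$$

with $\kappa=0$ if $\mathcal T$ is empty. Every point of $\mathcal T$ is an isolated zero of $f_\alpha$, and hence an atom of $\mu$.

**Theorem 2.2** Let $h=1/k$ be small and let $E_h=\|s_{\alpha,h}-f_\alpha\|_\infty$.

(a) For all $\alpha\in\mathcal A$, scheme (C) satisfies $E_h\le Ch$, and scheme (L) satisfies $E_h\le C(h^2+h\sqrt\kappa)$, where $\kappa\le C$.

(b) Fix $\alpha$. Scheme (L) satisfies $E_h=O(h^2)$ if and only if $\mathcal T\subset\{\frac12\}$. If $\mathcal T\not\subset\{\frac12\}$, then $E_h\ge\gamma h$ for at least one of any two consecutive large values of $k$.

(c) Fix $\alpha$. Scheme (C) satisfies $E_h\ge\gamma h$ unless $f_\alpha$ is constant. Scheme (L) satisfies $E_h\ge\gamma h^2$ unless $f_\alpha$ is affine.

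The proofs borrow two ideas. One is the theorem of Shadrin (2001) on spline projectors, which Lebair and Shen (2015) used to obtain uniform Lipschitz bounds for shape constrained regression splines. The other is that a weighted least squares solution is a convex combination of interpolants. This goes back to Jacobi (cf. Ben-Tal and Teboulle (1990)). We need three lemmas and a claim.

We first record some elementary properties of the schemes. For $z\in W$,

$$a_h(z,z)\le J(z),\qquad \|Tz-z\|_\infty\le Ch^{1/2}\|z\|_W,\qquad T1=1. \tag{2.1}$$

For (N) these follow from orthogonality and Rolle's theorem. For the difference schemes, let $N_j$ be the B-spline of order $m$ on the nodes $j,\dots,j+m$. Then $hD^mz_j=\int N_jz^{(m)}$, $\int N_j=h$ and $\sum N_j\le1$. The first inequality therefore follows from Jensen's inequality, and the second follows from $W\subset C^{1/2}$.

Put $\|p\|_h^2=a_h(p,p)+\sum_{i=0}^n(L_iTp)^2$. For small $h$ and every vector $p$,

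$$\|Tp\|_\infty\le C\|p\|_h,\qquad |Tp(x)-Tp(y)|\le C\|p\|_h(|x-y|+h)^{1/2}, \tag{2.2}$$

and in the difference schemes

$$\max_j|D^ip_j|\le C\|p\|_h\qquad(0\le i<m). \tag{2.3}$$

For (N), (2.2) is the Sobolev inequality. For the other schemes, let $\pi\in\mathcal P_{m-1}$ agree with $p$ at the first $m$ nodes. Repeated summation gives $\max|D^i(p-\pi)|\le a_h(p,p)^{1/2}$ for $i<m$. Hence $\|\pi\|_W\le C\|p\|_h+Ch^{1/2}\|\pi\|_W$ by (2.1). This gives (2.3), and (2.2) follows.

From now on we write $f=f_\alpha$ and $s=s_{\alpha,h}=Tp$.

**Lemma 2.1** For small $h$, both problems have unique solutions. There are $q,q_h\in\mathcal P_n$ and nonnegative measures $\mu,\mu_h$ on $[0,1]$ such that, with $\sigma=q\,dt+\mu$ and $\sigma_h=q_h\,dt+\mu_h$,

$$a(f,z)=\int z\,d\sigma,\qquad f=0\ \text{on }\operatorname{supp}\mu,\qquad L_if=c_i-\alpha q_i, \tag{2.4}$$

$$a_h(p,z)=\int Tz\,d\sigma_h,\qquad s=0\ \text{on }\operatorname{supp}\mu_h,\qquad L_is=c_i-\alpha q_{h,i}, \tag{2.5}$$

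for all $z\in W$ and $1\le i\le n$. The pair $(q,\mu)$ is unique. Except in (N) with $m\ge2$, we may take $\mu_h$ to be supported on the nodes. Moreover,

$$\|p\|_h+|q|+|q_h|+\mu[0,1]+\mu_h[0,1]+\sum_{i\le2m-1}\|f^{(i)}\|_\infty\le C. \tag{2.6}$$

**Proof** We begin with a strictly positive feasible function $f^+$. If $0\notin\mathcal A$, take $f^+=1$. Otherwise let $F\in W$ be a density with the given moments, and let $\psi\ge0$ be a smooth bump supported in $\{F>0\}$. Choose $\pi\in\mathcal P_n$ with $L_i(\psi\pi)=L_i1$ for $0\le i\le n$, and take $f^+=F+\delta(1-\psi\pi)$ with $\delta>0$ small.

By (2.1), there is a $\pi_h\in\mathcal P_n$ with $|\pi_h|\le Ch^{1/2}$ such that $T(f^++\pi_h)$ has the same moments as $f^+$. This function is strictly positive for small $h$. Thus both problems have strictly positive feasible points at which the objective is at most $C$.

The objectives are coercive and strictly convex on the feasible sets. So the solutions exist, are unique, and satisfy $\|f\|_W+\|p\|_h\le C$. The multiplier theorem for convex problems under Slater's condition gives (2.4) and (2.5). When $Tp\ge0$ is equivalent to $p\ge0$, we apply it to the nodal constraints.

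Since $f$ has mean one and is bounded in $C^{1/2}$, we have $f\ge\frac12$ on an open interval $U$ of fixed length. Now let $\psi$ be a translate of a fixed nonnegative smooth bump, supported in $U$. Then

$$\int r^2\psi\,dt\ge\gamma|r|^2\qquad(r\in\mathcal P_n). \tag{2.7}$$

Taking $z=q\psi$ in (2.4) gives $|q|^2\le C|q|$. Taking $z=1$ gives $\mu[0,1]=-\int q\le C$.

In the same way $\mu_h[0,1]\le C|q_h|$. By (2.2), $s\ge\frac12$ on an interval of fixed length. Take $z$ in (2.5) to be $q_h$ times the bump for that interval. Then (2.1) gives $\gamma|q_h|^2\le C|q_h|+Ch^{1/2}|q_h|^2$, which bounds $q_h$ and $\mu_h$.

Finally, (2.4) implies

$$f^{(m)}(x)=\int_{(x,1]}\frac{(t-x)^{m-1}}{(m-1)!}\,d\sigma(t)\quad\text{a.e.},$$

which bounds the remaining derivatives of $f$. Since $q=(-1)^mf^{(2m)}$ on $U$, the function $f$ determines $q$, and then $\mu$. ∎

We call the following norms $\|\cdot\|_*$ *admissible*:

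- (i) $\|z\|_{m,1}$ on $W$, for any $m$;
- (ii) $\|z\|_\infty$ on the continuous functions, when $m=1$;
- (iii) $\|z\|_\infty+\|z'\|_\infty$ on the Lipschitz functions, when $m=2$.

Each satisfies $\|z\|_\infty\le\|z\|_*$, and $\|z\|_*\le C\|z\|_W$ on $W$.

**Lemma 2.2** Let $A\subset[0,1]$ be finite with at least $m$ points, and let $\|\cdot\|_*$ be admissible. With a constant depending only on $m$,

$$\|(\Pi_Az)^{(m)}\|_\infty\le C_m\|z^{(m)}\|_\infty,\qquad \|\Pi_Az\|_*\le C_m\|z\|_* . \tag{2.8}$$

Furthermore, for arbitrary weights $V_x>0$, the minimizer $y\in W$ of

$$J(y)+\sum_{x\in A}V_x\,(y(x)-z(x))^2$$

satisfies $\|y\|_*\le C_m\|z\|_*$.

**Proof** Shadrin's theorem states that, for any partition of a compact interval, the $L_2$-orthogonal projector onto the splines of degree $m-1$ and class $C^{m-2}$ has $L_\infty$ operator norm bounded in terms of $m$ alone.

We have $(\Pi_Az)^{(m)}=Pz^{(m)}$, where $P$ is the orthogonal projector onto those splines of degree $m-1$ on $\mathbb R$ that have simple knots in $A$ and vanish outside the convex hull of $A$. To bound $P$, let $P_R$ be Shadrin's projector on $[-R,R]$ with interior knots $A$. Let $u$ be bounded and supported in $[0,1]$.

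Since $\|P_Ru\|_{L_2}\le\|u\|_{L_2}$, the two outer polynomial pieces of $P_Ru$ are $O(R^{-1/2})$. As $R\to\infty$, a subsequence therefore converges on compact sets to an element of the range of $P$. The orthogonality relations identify the limit as $Pu$. So $P$ obeys Shadrin's bound in $L_\infty$, and by self-adjointness in $L_1$. As $\Pi_Az-z$ has $m$ zeros, Rolle's theorem bounds its lower derivatives by $C_m\|z^{(m)}\|_{L_1}$. This proves the first inequality of (2.8), and the second for norm (i).

For norm (ii), $\Pi_A$ is linear interpolation continued by constants, so the bound is clear.

For norm (iii), let $b_i$ be the slopes of $\Pi_Az$ at the knots, and let $\delta_i$ be the chord slopes of $z$. The classical equations for a natural cubic spline are

$$\theta_ib_{i-1}+2b_i+(1-\theta_i)b_{i+1}=3\big(\theta_i\delta_{i-1}+(1-\theta_i)\delta_i\big),$$

where $\theta_i\in[0,1]$ equals $0$ at the first knot and $1$ at the last. They give $\max|b_i|\le3\|z'\|_\infty$. Between two knots, $(\Pi_Az)'$ is a quadratic with end values $b_i,b_{i+1}$ and mean $\delta_i$. Outside the knots it is constant. This completes the proof of (2.8).

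It remains to show that $y$ is a convex combination of interpolants. Write the energy $J$ of the natural spline with values $\mathbf y$ on $A$ as $\mathbf y^TK\mathbf y$. The matrix $K$ is positive semidefinite, and its kernel consists of the values of $\mathcal P_{m-1}$. The minimizer $y$ is a natural spline, and its values solve

$$(K\mathbf y)_x+V_x\mathbf y_x=V_xz(x)\qquad(x\in A).$$

Each equation is the sum of the equation $(K\mathbf y)_x=0$ and $V_x$ times the equation $\mathbf y_x=z(x)$. Apply Cramer's rule and expand both determinants by linearity in the rows. There is one term for each set $B\subset A$ of rows in which the second equation is chosen.

If $|B|<m$, the remaining rows of $K$ are dependent, so the term vanishes in both determinants. If $|B|\ge m$, the principal submatrix $K_{A\setminus B}$ is positive definite, and the chosen equations are solved by the values of $\Pi_Bz$. With the empty determinant equal to one, we obtain

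$$y=\frac{\sum_{|B|\ge m}\lambda_B\,\Pi_Bz}{\sum_{|B|\ge m}\lambda_B},\qquad \lambda_B=\det K_{A\setminus B}\prod_{x\in B}V_x>0 .$$

Now apply (2.8). ∎

The next lemma converts the discrete optimality conditions into a perturbation of the continuous ones. Put

$$\varepsilon=h^{\max(m,2)}\ \text{ for (N)},\qquad \varepsilon=h^2\ \text{ for (L)},\qquad \varepsilon=h\ \text{ for (C)}.$$

**Lemma 2.3** There is a $g\in W$ with $\|g-s\|_\infty\le C\varepsilon$ such that $d=g-f$ and $r=q_h-q$ satisfy

$$a(d,z)=\int rz\,dt+\int z\,d(\mu_h-\mu)+R(z),\qquad |R(z)|\le C\varepsilon\|z\|_W, \tag{2.9}$$

for all $z\in W$. In scheme (N), also $\|g-s\|_{m,1}\le Ch^m$. In every scheme,

$$|r|\le C(\|s-f\|_\infty+\varepsilon). \tag{2.10}$$

Finally, if $\eta\ge\varepsilon$ and $\|w-(s-f)\|_\infty\le C\eta$, then

$$\int rw\,dt+\gamma\sum_{i=0}^n(L_iw)^2\le C\eta\,(\|w\|_\infty+\eta). \tag{2.11}$$

**Proof** In each scheme we construct $g$ with $a(g,z)=\int z\,d\sigma_h+R(z)$. Subtracting (2.4) then gives (2.9).

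*Scheme (N).* By (2.5), $\sigma_h$ annihilates $\mathcal P_{m-1}$. So there is a $g\in W$ with $a(g,z)=\int z\,d\sigma_h$ for all $z$, and $R=0$. The spline $Tg-s$ is $a$-orthogonal to all natural splines on the mesh, so it lies in $\mathcal P_{m-1}$. After changing $g$ by this polynomial we have $Tg=s$.

Let $\|z^{(m)}\|_\infty\le1$. Every point of $[0,1]$ lies within $mh$ of $m$ zeros of $z-Tz$. By (2.8), therefore, $\|z-Tz\|_\infty\le Ch^m$. Orthogonality now gives

$$a(g-s,z)=a(g,z-Tz)=\int(z-Tz)\,d\sigma_h\le Ch^m .$$

Thus $\|(g-s)^{(m)}\|_{L_1}\le Ch^m$, and Rolle's theorem gives $\|g-s\|_{m,1}\le Ch^m$. If $m=1$, then $g''=-q_h$ inside each cell, so $\|g-s\|_\infty\le Ch^2$.

*Scheme (C).* Let $g$ be the broken line through the nodal values of $s$, constant on the two end half-cells. Then $a(g,z)=a_h(p,z)$. Since $\mu_h$ is supported on the nodes, $R(z)=\int q_h(Tz-z)\,dt$, and $|R(z)|\le Ch\|z'\|_{L_1}$. Testing (2.5) with the vectors $(0,\dots,0,1,\dots,1)$ gives $|Dp_j|\le C$. Hence $\|g-s\|_\infty\le Ch$.

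*Scheme (L).* Extend any nodal vector $e$ to all integer indices by requiring $D^me_j=0$ for $j<0$ and for $j>k-m$. Put $Se(t)=\sum_je_jB(t/h-j)$, where $B$ is the centered cardinal B-spline of order $2m$. Then $(Se)^{(m)}=\sum_{j=0}^{k-m}(D^me_j)N_j$.

For $t\in[0,1]$, the difference $Se(t)-Te(t)$ is a combination, with bounded coefficients, of a bounded number of consecutive entries of $e$. It vanishes for affine data. Therefore

$$a(Se,z)=a_h(e,z)\quad(z\in W),\qquad \|Se-Te\|_\infty\le Ch^2\max_j|D^2e_j| . \tag{2.12}$$

Take $g=Sp$. Again $R(z)=\int q_h(Tz-z)\,dt$, and now $|R(z)|\le Ch^2\|z''\|_{L_1}$. For $m\ge3$, (2.3) bounds $D^2p$.

For $m=2$, the function $g''$ is the broken line with values $D^2p_{j-1}$ at the interior nodes $t_j$ and zero at the ends. Testing (2.5) with $(t-t_j)_+$ gives $g''(t_j)=\int(t-t_j)_+\,d\sigma_h$. Also $g(t_j)=(p_{j-1}+4p_j+p_{j+1})/6$. Hence

$$\|g''\|_\infty+\|g'''\|_\infty\le C,\qquad Tg-s=\tfrac16h^2g''\qquad(m=2). \tag{2.13}$$

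In either case (2.12) gives $\|g-s\|_\infty\le Ch^2$.

*Proof of (2.10).* If $\|s-f\|_\infty\ge\frac12$, use (2.6). Otherwise neither $\mu$ nor $\mu_h$ charges $U$. Take $z=r\psi$ in (2.9) and write $a(d,z)=(-1)^m\int d\,z^{(2m)}$. Then (2.7) gives $|r|^2\le C(\|d\|_\infty+\varepsilon)|r|$.

*Proof of (2.11).* By (2.4) and (2.5), $L_0w=O(\eta)$ and $L_iw=-\alpha r_i+O(\eta)$ for $i\ge1$. So

$$\int rw\,dt\le-\alpha\sum_{i\ge1}r_i^2+C\eta|r|,\qquad \sum_{i=0}^n(L_iw)^2\le2\alpha^2\sum_{i\ge1}r_i^2+C\eta^2 .$$

Take $\gamma=1/(2+2\max\mathcal A)$ and use (2.10). ∎

The following stability estimate takes the place of the uniform convexity used by Hong (1994).

**Claim 2.1** Let $\|\cdot\|_*$ be admissible. Suppose that $\rho$ belongs to the corresponding space and that

$$d+\rho\le0\ \text{ on }\operatorname{supp}\mu_h,\qquad d+\rho\ge0\ \text{ on }\operatorname{supp}\mu .$$

Then $\|d\|_*\le C(\varepsilon+\|\rho\|_*)$.

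**Proof** Put $\eta=\varepsilon+\|\rho\|_*$. Divide $[0,1]$ into short intervals. For each of $\mu_h$ and $\mu$, move its mass in each interval to one point of its support in that interval. Since $W\subset C^{1/2}$, sufficiently short intervals give a finitely supported signed measure $\nu$ with

$$\Big|\int z\,d(\mu_h-\mu-\nu)\Big|\le\tfrac12\eta\|z\|_W .$$

By hypothesis, $\nu\{x\}\,(d+\rho)(x)\le0$ at each atom.

By adding tiny atoms of suitable signs, we may assume that the set $A$ of atoms has at least $m$ points, with $\eta$ in place of $\frac12\eta$ above. By adding to $\rho$ a polynomial of $*$-norm at most $\eta$, we may assume that all the sign inequalities at the atoms are strict. Then

$$V_x=-\frac{\nu\{x\}}{(d+\rho)(x)}>0\qquad(x\in A),$$

and (2.9) becomes

$$a(d,z)+\sum_{x\in A}V_x(d+\rho)(x)z(x)=\int rz\,dt+R_1(z),\qquad |R_1(z)|\le C\eta\|z\|_W .$$

Let $y$ be the minimizer in Lemma 2.2 for the data $\rho$ and these weights. Then $\|y\|_*\le C\eta$, regardless of $A$ and the weights, and

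$$a(y,z)+\sum_{x\in A}V_x(y-\rho)(x)z(x)=0\qquad(z\in W).$$

Put $w=d+y$, add the last two equations, and take $z=w$. This gives

$$J(w)+\sum_{x\in A}V_xw(x)^2\le\int rw\,dt+C\eta\|w\|_W .$$

Since $\|w-(s-f)\|_\infty\le C\eta$, inequality (2.11) yields $\|w\|_W^2\le C\eta(\|w\|_W+\eta)$. Thus $\|w\|_W\le C\eta$, and $\|d\|_*\le\|w\|_*+\|y\|_*\le C\eta$. ∎

**Proof of Theorem 2.1** Take $\rho=s-g$. Then $d+\rho=s-f$. This equals $-f\le0$ on $\operatorname{supp}\mu_h$ and $s\ge0$ on $\operatorname{supp}\mu$. Claim 2.1 gives

$$\|s-f\|_*\le C(\varepsilon+\|s-g\|_*).$$

By Lemma 2.3, norm (i) gives the first bound, and also the second when $m\ge2$. For $m=1$ the second bound comes from norm (ii).

Suppose next that $0\in\mathcal A$. Put $u=f_\alpha-f_0$, and let $\tilde r$ be the difference of the two polynomial multipliers. The proof of (2.10) gives $|\tilde r|\le C\|u\|_\infty$. Subtracting the two systems (2.4) gives $J(u)\le\int\tilde ru\,dt$ and $|L_iu|\le C\alpha$ for $0\le i\le n$. Hence $\|u\|_W^2\le C\alpha\|u\|_W+C\alpha^2$, so that $\|f_\alpha-f^*\|_W\le C\alpha$.

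For the lower bound, note that $q=0$ would force $\mu=0$ and $J(f)=0$. So if $J(f)>0$, then $|f^{(2m)}|=|q|\ge\gamma$ on some subinterval of $U$. On every cell in this subinterval, the $L_1$ distance from $f^{(m)}$ to $\mathcal P_{m-1}$ is at least $\gamma h^{m+1}$. Since $s^{(m)}\in\mathcal P_{m-1}$ on each cell, summing over these cells finishes the proof. ∎

**Proof of Theorem 2.2** In scheme (C), $g$ is nonnegative and vanishes on $\operatorname{supp}\mu_h$. Claim 2.1 with $\rho=0$ gives $E_h\le Ch$. The bound $\kappa\le C$ is contained in (2.6). Steps 1 to 4 concern scheme (L).

*Step 1: a comparison vector.* We use a nonnegative vector $v$, consisting of the nodal values of $f-b$, where $b$ is smooth and $\|b\|_{C^m}\le Ch^2$. For part (a), take $b=0$ and $\kappa_0=\kappa$. This also covers the upper bound in (b) when $\mathcal T$ is empty.

When $\alpha$ is fixed and $\mathcal T=\{\frac12\}$, take $\kappa_0=0$. If $k$ is even, take $b=0$. If $k$ is odd, let $\ell$ be the affine function that agrees with $f$ at the nodes $\frac12\pm\frac h2$. Then

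$$\ell(t)=\kappa h^2/8+O(h^3)+O(h^2)\,(t-\tfrac12).$$

Take $b=\chi\ell$, where $0\le\chi\le1$ is a fixed smooth cutoff that equals one near $\frac12$ and is supported where $f(t)\ge\kappa(t-\frac12)^2/4$. Then $v$ vanishes at $\frac12\pm\frac h2$. All other nodes satisfy $|t_j-\frac12|\ge\frac32h$, so $v\ge0$ for small $h$. For either parity $Tv(\frac12)=0$, and $Tv=Tf$ near the other zeros of $f$.

In all these cases we have

$$\int Tv\,d\mu\le C\big(\kappa_0h^2+h^{\min(m+1,4)}\big). \tag{2.14}$$

To prove this, it suffices to show that $Tf(\tau)\le C(h^2f''(\tau)+h^{\min(m+1,4)})$ at each zero $\tau$ of $f$ that is not a node. At such a point $f'(\tau)=0$ and $f''(\tau)\ge0$. For $m=2$ the inequality follows from Taylor's formula and (2.6).

For $m\ge3$, let $[\tau-x,\tau+y]$ be the cell containing $\tau$, and assume by symmetry that $x\le y$. Then

$$Tf(\tau)=\tfrac12xyf''(\tau)+\tfrac16xy(y-x)f'''(\tau)+O(h^4).$$

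The inequality $f(\tau-x)\ge0$ gives $xf'''(\tau)\le3f''(\tau)+Cx^2$, and (2.14) follows.

*Step 2: an energy estimate.* This step follows the method of Falk (1974). Put $e=p-v$. By (2.4), (2.5) and (2.12),

$$\begin{aligned}a_h(e,e)&=\int Te\,d\sigma_h-\int Se\,d\sigma+a_h(b,e)\\ &\le\int r\,Te\,dt+\int Te\,d(\mu_h-\mu)+Ch^2\big(\max|D^2e|+\|e\|_h\big).\end{aligned}$$

Since $s\ge0$, $Tv\ge0$ and $\int s\,d\mu_h=0$, the second integral on the last line is at most $\int Tv\,d\mu$. Since $Te=s-f+O(h^2)$, inequality (2.11) applies with $w=Te$ and $\eta=h^2$. Also, $\max|D^2e|$ is at most $h^{-1/2}\|e\|_h$ when $m=2$, and at most $C\|e\|_h$ when $m\ge3$. Together with (2.14), these facts give

$$\|e\|_h^2\le C\big(\kappa_0h^2+h^{\min(m+1,4)}\big). \tag{2.15}$$

For $m\ge3$, (2.2) now gives $E_h\le C(h^2+h\sqrt{\kappa_0})$, as required.

*Step 3: the case $m=2$.* Here (2.15) loses half an order, which we recover from Claim 2.1. At the interior nodes, $d''(t_j)=D^2e_{j-1}+O(h)$. The derivative $d'''$ is bounded by (2.6) and (2.13). Hence

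$$\|d''\|_\infty\le h^{-1/2}\|e\|_h+Ch\le C(h+\kappa_0). \tag{2.16}$$

Let $\omega=Tf-f$ on each cell whose interior contains a point $\tau\in\operatorname{supp}\mu$ with $f''(\tau)\le\kappa_0$, and let $\omega=0$ elsewhere. This function is continuous and vanishes at the nodes. On the selected cells $|f''|\le\kappa_0+Ch$, so $\|\omega'\|_\infty\le Ch(h+\kappa_0)$.

Put $u=Te+\omega=s-Tv+\omega$. On $\operatorname{supp}\mu_h$ we have $u=-Tv\le0$. On $\operatorname{supp}\mu$ we have $Tv=\omega$ by Step 1, so $u=s\ge0$. Claim 2.1 therefore applies to $\rho=u-d$. By (2.13),

$$\rho=-\tfrac16h^2g''+(Td-d)+Tb+\omega .$$

In norm (iii), the first and third terms are $O(h^2)$. The second is at most $Ch\|d''\|_\infty$, and the fourth is at most $Ch(h+\kappa_0)$. By (2.16) and Claim 2.1,

$$E_h\le C(h^2+\kappa_0h).$$

As $\kappa_0\le C\sqrt{\kappa_0}$, this proves (a) and the upper bound in (b).

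*Step 4: the lower bound in (b).* Let $\tau\in\mathcal T\setminus\{\frac12\}$, and put $\theta=\frac12\operatorname{dist}(2\tau,\mathbb Z)>0$. At least one of any two consecutive values of $k$ satisfies $\operatorname{dist}(2k\tau,\mathbb Z)\ge\theta$. For such a $k$, the node $t_i$ nearest to $\tau$ satisfies

$$\tfrac12\theta h\le|t_i-\tau|\le\tfrac12(1-\theta)h. \tag{2.17}$$

Suppose that $E_h=o(h)$ along a sequence of such $k$. Put $e_j=p_j-f(t_j)$. By (2.15) and (2.3), $h\sum(D^2e_j)^2\le Ch^2$. Comparing $De_j$ with its average over a window of fixed small length $\delta$ gives

$$\max|De|\le C\big(E_h/\delta+h\sqrt\delta\big).$$

Since $\delta$ is arbitrary, $\max|De|=o(h)$.

For $j\ne i$, (2.17) gives $|t_i-\tau|\le\frac{1-\theta}{1+\theta}|t_j-\tau|$. As $f''(\tau)>0$, there is a fixed open interval $I\ni\tau$, containing no other zero of $f$, such that

$$f(t_j)-f(t_i)\ge\gamma(t_j-\tau)^2\ge\tfrac14\gamma h|t_j-t_i|\qquad(t_j\in I,\ j\ne i).$$

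On the other hand, $|e_j-e_i|=o(h)\,|t_j-t_i|$. So $p_j>p_i\ge0$ at these nodes when $h$ is small. Within $I$, the measure $\mu_h$ is therefore concentrated at $t_i$, while $\mu$ is concentrated at $\tau$.

In (2.9) take $z=(t-t_i)\chi(t)$, where $\chi$ is a fixed smooth cutoff supported in $I$ with $\chi(\tau)=1$. Integration by parts and (2.10) give

$$\mu\{\tau\}\,|\tau-t_i|\le C(E_h+h^2)=o(h).$$

This contradicts (2.17), because $\mu\{\tau\}>0$.

*Step 5: part (c).* The function $f$ is a polynomial on each component of $\{f>0\}$. If all these polynomials are constant, continuity makes $f$ constant. If $m\ge2$ and all are affine, then $f\in C^1$ makes $f$ affine. Apart from these cases, $|f'|$, respectively $|f''|$, is bounded below on some interval. On a cell in that interval, every constant has uniform error at least $\gamma h$, respectively every affine function has uniform error at least $\gamma h^2$. ∎

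Theorem 2.1 asserts optimality only in the norm $\|\cdot\|_{m,1}$. For $m\ge2$ we do not claim that its sup-norm exponent is best possible.

### 2.2 Implementation and examples

Schemes (C) and (L) are quadratic programs. For scheme (N), let $(Qp)_j=m!\,[t_j,\dots,t_{j+m}]p$ be the scaled divided differences. Let $M$ be the banded Gram matrix of the B-splines of order $m$, normalized to have integral one. Then

$$a_h(p,p)=(Qp)^TM^{-1}Qp .$$

On a uniform mesh, the difference penalty results from replacing $M$ by $h^{-1}$ times the identity.

By the Markov–Lukács theorem, $Tp\ge0$ on $[t_{j-1},t_j]$ exactly when $Tp=(t-t_{j-1})A_j+(t_j-t)B_j$ there, with $A_j$ and $B_j$ sums of squares of degree at most $2m-2$. Each cell thus contributes two positive semidefinite matrices of order $m$. Such formulations for nonnegative splines are known (cf. Papp and Alizadeh (2014)); the contribution here is the error bound.

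The following two examples are solved exactly. They show that both alternatives in Theorem 2.2(b) occur.

**Example 1** Take the data used by Hong (1994): $m=n=2$, $c_1=1/5$, $c_2=1/16$ and $\alpha=0$. Put

$$\beta=4-\tfrac43\sqrt6\in(0,1),\qquad \xi=\frac{48-3\sqrt6}{50}\approx0.813 .$$

Define the polynomial $F$ by

$$F''(x)=x^2(1-x)\big(1-\beta(1-x)\big),\qquad F(1)=F'(1)=0 .$$

It is nonnegative on $[0,1]$, and its moments are

$$L_0F=\frac{7-2\beta}{420},\qquad L_1F=\frac{4-\beta}{1008},\qquad L_2F=\frac{9-2\beta}{6048}.$$

Let $f(t)=F(t/\xi)/(\xi L_0F)$ on $[0,\xi]$, and let $f=0$ on $[\xi,1]$. This is a density with the required moments.

Let $q$ be the quadratic that equals $f^{(4)}$ on $(0,\xi)$. With $u=1-x$, we have

$$F^{(4)}=-4+6u-\beta(2-12u+12u^2)<0\qquad(u\le0).$$

Also $F'''(1)=-1$ and $F''(0)=F'''(0)=F''(1)=0$. Integration by parts gives (2.4) with

$$\mu=-f'''(\xi-)\,\delta_\xi-q\,1_{[\xi,1]}\,dt\ \ge0 .$$

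By convexity, $f=f^*$. Since $f''=0$ on $[\xi,1]$, the set $\mathcal T$ is empty. The approximations computed by Hong therefore converge with order exactly $h^2$.

**Example 2** Let $m\ge2$, $n\ge\max(2,m-1)$, $\alpha=0$ and $\tau\in(0,1)\setminus\{\frac12\}$. Choose $\pi\in\mathcal P_{m-1}$ with $\int\pi z=z(\tau)$ for all $z\in\mathcal P_{m-1}$. Let $G\in W$ solve

$$a(G,z)=z(\tau)-\int\pi z\,dt\quad(z\in W),\qquad G(\tau)=G'(\tau)=0 .$$

Then $G\in C^2$. Let $F(\tau)=F'(\tau)=0$, with $F''=1$ if $m\ge3$ and $F''=t^2(1-t)^2$ if $m=2$.

For small $\delta>0$, the function $F+\delta G$ is positive except at $\tau$, where its second derivative is positive. After normalization it satisfies (2.4) for its own moments, with $\mu$ a positive mass at $\tau$. It is therefore the optimal density for those moments, and $\mathcal T=\{\tau\}$. Scheme (L) has order exactly one, while scheme (N) has error $O(h^m)$. A related loss of order from sampling a constraint on a grid is known in semi-infinite programming (cf. Still (2001)).

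This behavior persists on an open set of moment vectors. Indeed, perturbing $f^+$ by a small polynomial shows that nearby moments are feasible and that the bounds on $(f,q,\mu)$ in (2.6) hold uniformly for them. By compactness and the uniqueness in Lemma 2.1, $f\in C^2$ and $q$ depend continuously on the moments. For nearby moments, then, $f$ is positive outside a small interval about $\tau$, it satisfies $f''>0$ inside that interval, and $\mu[0,1]=-\int q>0$. So $\mathcal T$ still consists of one point different from $\frac12$.
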